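\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,xspace}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\problem}[3]{%
  \begin{center}\begin{minipage}{0.9\linewidth}
  \textsc{#1}\\ \textbf{Input:} #2\\ \textbf{Question:} #3
  \end{minipage}\end{center}}
\newcommand{\scd}{\textsc{Set Cover with Demands}\xspace}
\newcommand{\scc}{\textsc{Set Cover with Capacities}\xspace}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}

\title{Plain Backtracking Finds Small Multi-Demand Set Covers with Ubiquitous
Elements and Large Sets in FPT Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
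\maketitle

\begin{abstract}
Given $m$ sets over $n$ elements, not all empty, we want to select $k$ of them
so that no element is covered more often than its capacity allows. Boehmer,
Bredereck, Knop, and Luo give the time bound $\cO((n+m)\cdot q^k)$ for this
problem, where $q$ is the largest set size times the largest number of
occurrences of an element. By taking complements, they obtain a fixed-parameter
algorithm for \textsc{Set Cover} with demands. We give a simpler proof of their
bound by showing that exhaustive backtracking already attains it. Correctness is
then immediate, and the running time follows from one short count. We also
recover fixed-parameter tractability for the variants with multiplicities and
with prices, although with weaker time bounds than theirs.
\end{abstract}

\noindent This note concerns a covering problem studied by Boehmer et
al.~\cite{BBKL}:
\problem{Set Cover with Demands}{A family $\cF=\{F_1,\dots,F_m\}$ of subsets of
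$U=[n]$, a demand $d_i\in\mathbb{N}_0$ for every $i\in U$, and a budget
$k\in\mathbb{N}_0$.}{Can one select exactly $k$ members of $\cF$ so that every
$i\in U$ lies in at least $d_i$ of them?}

We first fix our notation. Let $\cF(i)$ consist of the members of $\cF$ that
contain~$i$. We write $s_{\min}$ and $s_{\max}$ for the smallest and largest value
of $|F_j|$, and $o_{\min}$ and $o_{\max}$ for the smallest and largest value of
$|\cF(i)|$. Members of $\cF$ are distinguished by their indices, so two of them may
have the same elements. Each set is given as a list of its elements, and running
times refer to the usual RAM model.

The parameter of interest is $k+(n-s_{\min})+(m-o_{\min})$. Its last two terms
measure how sparse the complements $U\setminus F_j$ are. As in~\cite{BBKL}, we
therefore work with the following problem:
\problem{Set Cover with Capacities}{A family $\cF=\{F_1,\dots,F_m\}$ of subsets of
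$U=[n]$, a capacity $c_i\in\mathbb{N}_0$ for every $i\in U$, and a budget
$k\in\mathbb{N}_0$.}{Can one select exactly $k$ members of $\cF$ so that every
$i\in U$ lies in at most $c_i$ of them?}

An element lies in at least $d_i$ of $k$ sets if and only if it lies in at most
$k-d_i$ of their complements. Hence, after rejecting if some $d_i$ exceeds $k$, we
can reduce demands to capacities in $\cO(n\cdot m)$ time. This turns $n-s_{\min}$
into $s_{\max}$ and $m-o_{\min}$ into $o_{\max}$.

We call $\cS\subseteq\cF$ \emph{feasible} if $|\cS\cap\cF(i)|\le c_i$ for all
$i\in U$. Subfamilies of feasible families are feasible, and a \emph{solution} is a
feasible family of size~$k$. We now prove the main theorem of Boehmer et
al.~\cite[Theorem~1]{BBKL}. The condition $s_{\max}\ge1$ is implicit there: if all
sets are empty, the bound degenerates to zero and one only has to test whether
$m\ge k$.

\begin{theorem}\label{th:main}
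For $s_{\max}\ge 1$, \scc can be decided in
$\cO\big((n+m)\cdot(s_{\max}\cdot o_{\max})^k\big)$ time.
\end{theorem}

\begin{proof}
The case $k=0$ is trivial. If $s_{\max}=1$, then the empty sets together with
$\min(c_i,|\cF(i)|)$ copies of each $\{i\}$ form a largest feasible family, which
is found in $\cO(n+m)$ time. So let $k\ge1$ and $s_{\max}\ge2$, and put
$q=s_{\max}\cdot o_{\max}$.

We call Search$(\emptyset,m+1)$ from Algorithm~\ref{alg} and reject if it ends
without output. Unless it halts at a solution, it visits every feasible family
exactly once, adding the members in order of decreasing index. Thus, it is correct.

\begin{algorithm}[ht]
\caption{Search$(\cS,p)$}\label{alg}
\begin{algorithmic}[1]
\State \textbf{if} $|\cS|=k$ \textbf{then} output $\cS$ and halt the entire search
\For{$j=1,\dots,p-1$}
  \State \textbf{if} $\cS\cup\{F_j\}$ is feasible \textbf{then}
  Search$(\cS\cup\{F_j\},j)$
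\EndFor
\end{algorithmic}
\end{algorithm}

The running time rests on the following count:
\begin{equation}\label{eq:count}
\text{If $\cG\subseteq\cF$ contains no solution, then it has at most $q^{k-1}$
feasible subfamilies.}\tag{$*$}
\end{equation}
Say that a member of $\cF$ \emph{touches} itself and every member that it
intersects. It touches at most $1+s_{\max}(o_{\max}-1)\le q-1$ members. Extend a
feasible $\cS\subseteq\cG$ to an inclusion-maximal feasible $\cM\subseteq\cG$, and
note that $|\cM|\le k-1$. Every $F\in\cG\setminus\cS$ for which $\cS\cup\{F\}$ is
feasible touches a member of $\cM\setminus\cS$, since otherwise $F$ could be added
to $\cM$ as well. So there are at most $(k-1-|\cS|)(q-1)$ feasible ways to add a
set of $\cG$ to~$\cS$. A feasible family of size $r$ can be built up from
$\emptyset$ in $r!$ orders. Hence, the number of feasible subfamilies of $\cG$ is
at most
\[
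\sum_{r=0}^{k-1}\frac{(k-1)(k-2)\cdots(k-r)}{r!}\,(q-1)^r
=\sum_{r=0}^{k-1}\binom{k-1}{r}(q-1)^r=q^{k-1}.
\]

Now let $F_\ell$ be the last set tried by the outermost loop. Then
$\cG=\{F_1,\dots,F_{\ell-1}\}$ contains no solution, or the search would have halted
earlier. Every visited family is a feasible subfamily of $\cG$, possibly with
$F_\ell$ added, so by~\eqref{eq:count} there are at most $2q^{k-1}$ calls. We keep
the numbers $|\cS\cap\cF(i)|$ in one array, updated on entering and leaving a call.
Each call then takes $\cO(m\cdot s_{\max})$ time apart from its recursive calls.
The total is $\cO(n+m\cdot s_{\max}\cdot q^{k-1})\subseteq\cO((n+m)\cdot q^k)$.
\end{proof}

Taking complements gives the result for demands~\cite[Corollary~1]{BBKL}:

\begin{corollary}
For $s_{\min}<n$, \scd can be decided in
$\cO\big(n\cdot m+(n+m)\cdot((n-s_{\min})\cdot(m-o_{\min}))^k\big)$ time.
\end{corollary}

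Before turning to the two variants, we compare this proof with earlier work.
Boehmer et al.~\cite{BBKL} maintain the elements and sets that are still available,
pick a pivot set, and branch only over the sets touching it. This resembles the
textbook search tree for \textsc{Independent Set} in graphs of bounded degree. Such
a search can miss solutions, and most of their proof shows that it cannot miss all
of them, by an induction on the depth that exchanges a set of a solution for the
pivot. Our proof needs no pivot, no exchange argument, and no invariant linking a
branch to a solution. The count~\eqref{eq:count} takes their place, at the cost of
the one-sentence case $s_{\max}=1$. It also yields the factor $n+m$ stated in their
theorem, whereas their proof concludes with $n\cdot m$.

The bound on the number of ways to add a set extends an observation
from~\cite{BBKL}. There it is remarked that a greedy choice succeeds if more than
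$k\cdot q$ sets are usable, and that one can otherwise try all $k$-subsets. This
alone does not give Theorem~\ref{th:main}, because $\binom{kq}{k}$ is roughly
$(eq)^k$ for large $q$. Our contribution is to apply the observation to every
feasible family, and not just the empty one, which removes the factor $e^k$.

Algorithm~\ref{alg} itself is folklore. The count~\eqref{eq:count} has a known
counterpart for graphs: a graph with $N$ vertices and independence number $\alpha$
has at most $(1+N/\alpha)^\alpha$ independent sets. This was shown by
Alekseev~\cite{Alekseev} (see also Galvin~\cite{Galvin}) and also follows from a
theorem of Zykov~\cite{Zykov}. Together with the greedy observation, it
implies~\eqref{eq:count} when all capacities are one. For larger capacities,
feasibility is no longer a condition on pairs of sets, and we do not use these
results. More recently, Chatterjee et al.~\cite{CGSSU} proved that \textsc{Set
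Cover} with both lower and upper quotas is fixed-parameter tractable for the
smaller parameter $k+s_{\max}$.

\subsection*{Allowing Multiplicities}

Boehmer et al.~\cite{BBKL} also consider the variant in which a set may be selected
repeatedly, so that a solution is a multiset of size~$k$. They point out that their
greedy observation extends to it. For completeness, we spell this out, in a form
that also handles prices. For these two variants we prove only the bounds stated
below. The branching algorithm of~\cite{BBKL} has the smaller exponential
factor~$q^k$.

Let $k\ge1$ and $q=s_{\max}\cdot o_{\max}\ge1$, so that every set touches at most
$q$ sets. Delete the sets containing an element of capacity zero. Keep any
$(k-1)q+1$ of the others, or all of them if there are fewer. Suppose that a solution
uses a set that was not kept, and remove one copy of it. The remaining $k-1$ sets
touch at most $(k-1)q$ sets, so some kept set touches none of them and can fill the
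vacancy. Repeating this gives a solution consisting of kept sets. It therefore
suffices to test at most $\binom{(k-1)q+k}{k}\le(e(q+1))^k$ multisets.

\begin{corollary}
With multiplicities, \scc can be decided in $(e(q+1))^k$ times polynomial time,
provided that $q=s_{\max}\cdot o_{\max}\ge1$. The same holds for \scd with
$q=(n-s_{\min})\cdot(m-o_{\min})\ge1$.
\end{corollary}

\subsection*{Allowing Prices}

In the second variant, every set has a price and may be selected at most once, and
the total price of the $k$ selected sets must not exceed a given bound. We argue as
above, but keep the $(k-1)q+1$ \emph{cheapest} sets. The set filling a vacancy is
not yet selected, because every set touches itself, and it costs no more than the
set it replaces. Thus, it suffices to test the $k$-subsets of the kept sets.

\begin{corollary}
With prices, \scc can be decided in $(e(q+1))^k$ times polynomial time, provided
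that $q=s_{\max}\cdot o_{\max}\ge1$. The same holds for \scd with
$q=(n-s_{\min})\cdot(m-o_{\min})\ge1$.
\end{corollary}

\end{document}
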